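# Robust PERT Scheduling with Symmetric Uncertainty Sets: an Approximation Scheme with Optimal Exponent under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Keywords.** Robust Linear Programming, robust PERT scheduling, symmetric uncertainty sets, approximation schemes

## Abstract

Robust PERT scheduling is a two-stage robust LP with right handside uncertainty. Minoux solved it in polynomial time when the uncertainty set is a scaled $L_\infty$ ball or a scaled Hamming ball. We consider the whole class to which these two sets belong. The relative delays of the $n$ tasks range over an arbitrary compact set of nonnegative vectors that is invariant under permutations inside each of $g$ given groups of tasks. The two balls have $g=1$. Assuming that linear functions can be maximized over this set, we compute the robust project duration within a factor $1-\varepsilon$, deterministically, in time $n^{O(g/\sqrt\varepsilon)}$ times a polynomial in the input length. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor for every fixed $g$ and every small fixed $\varepsilon$. Already for $g=1$, the problem is NP-hard and has no fully polynomial approximation scheme unless P = NP. For rational polytopes of relative delays, the scheme extends to models in which first-stage decisions act affinely on the task data.

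## 1 Introduction

In the two-stage robust LP model of Minoux (2007), some of the variables are fixed only after the right handside has been observed. His main application is robust PERT scheduling, where one asks for the earliest termination date that a project can meet for all task durations in a given uncertainty set. The known results on this problem are of two kinds.

Results of the first kind are algorithms for particular sets. Minoux treats a product of intervals by one longest path computation. He also treats the case where at most $\Gamma$ tasks are late, in the spirit of Bertsimas and Sim (2004), by a recursion taking time $O(m\Gamma)$ on a network with $m$ arcs. The same bound was obtained for project interdiction by Brown, Carlyle, Royset and Wood (2005). For a scaled $L_p$ ball, the worst-case length of a path depends on two additive criteria only, so the approximate Pareto sets of Papadimitriou and Yannakakis (2000) apply. All these methods summarize a path by a fixed number of sums.

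Results of the second kind show that broader models are difficult. Wiesemann, Kuhn and Rustem (2012) prove that robust resource allocation in such networks is NP-hard in general, and they develop convergent bounds. Wu, Demeulemeester and Matuschke (2026) prove that one continuous knapsack constraint already makes the worst-case duration NP-hard to compute. They also study an adversary who may disrupt $k$ groups of tasks, each with its own budget. For this model they give a $k$-approximation, and they show that a factor better than $1-1/e$ is NP-hard when the number of groups is unbounded.

The present paper replaces the particular shape of Minoux's sets by the symmetry that they share: after scaling, the tasks are interchangeable. We assume only this, and only inside each of $g$ groups. A fixed number of sums is then no longer an adequate summary of a path. Nevertheless we obtain an approximation scheme with exponent $O(g/\sqrt\varepsilon)$, together with a matching lower bound under the Gap Exponential Time Hypothesis (Gap-ETH). We know of no published approximation scheme for robust PERT scheduling over this class of sets, even for $g=1$.

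The closest techniques are those of Chakrabarty and Swamy (2019) for symmetric norms and of Ashvinkumar (2026) for constrained paths. They are discussed in 5.4. Section 2 states the results, Sections 3 and 4 develop two tools, and Section 5 applies them.

## 2 Robust PERT scheduling with symmetric uncertainty

### 2.1 Formulation

Let $N$ be a directed circuitless graph whose nodes $1,\dots,n$, with $n\ge2$, are the tasks. Let $P$ be the set of paths from $1$ to $n$. Every task is assumed to lie on such a path. Task $i$ has a rational nominal duration $d_i\ge0$ and a rational scale $\Delta_i\ge0$. Task $n$ is a dummy, with $d_n=\Delta_n=0$. For any function $a$ on the tasks we write $a(\pi)=\sum_{i\in\pi}a(i)$, and we call such a function of $\pi$ *additive*.

The tasks are partitioned into $g$ groups. A nonempty compact set $U\subset\mathbb R^n_+$ is called *symmetric* if it is invariant under all permutations of the coordinates that map each group to itself. It need not be convex, nor a product over the groups. The uncertainty set for the durations is
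$$D=\{(d_i+\Delta_iu_i)_{i=1,\dots,n}:\ u\in U\}.$$

The starting dates are chosen once the durations are known. A termination date can therefore be guaranteed exactly when it is at least the length of every path in every scenario. As in Minoux (2007), the problem is to find
$$v^*=\max_{\pi\in P}F(\pi),\qquad F(\pi)=d(\pi)+\max_{u\in U}\sum_{i\in\pi}\Delta_iu_i. \tag{RPS}$$

The following cases all have $g=1$.

**Case 1:** $U=[0,1]^n$. This gives the scaled $L_\infty$ ball.

**Case 2:** $U=\{u\in\{0,1\}^n:\sum_iu_i\le\Gamma\}$. This gives the scaled Hamming ball.

**Case 3:** Numbers $w_1\ge\dots\ge w_n\ge0$ are given, and the $j$th largest entry of $u$ is at most $w_j$ for every $j$. This imposes a budget at every level of lateness. It is a multi-band set in the sense of Büsing and D'Andreagiovanni (2012), with up to $n$ bands.

As an illustration of Case 3, take the 7-task example of Minoux (2007), where $d=\Delta=(2,4,3,4,4,8,0)$. Its maximal paths are $(1,2,3,4,5,7)$ and $(1,2,6,7)$. For $w=(1,\frac12,\frac14,0,\dots,0)$ their values are $17+4+2+1=24$ and $14+8+2+\frac12=24.5$. Thus $v^*=24.5$.

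The budgeted delay groups of Wu, Demeulemeester and Matuschke (2026) are an example with $g>1$.

### 2.2 Statement of the results

**Theorem 1:** Given $N$, $d$, $\Delta$, the groups and a rational $\varepsilon\in(0,1)$, one can deterministically compute a list of $n^{O(g/\sqrt\varepsilon)}$ paths with the following property. For every symmetric set $U$, the list contains a path $\pi$ with
$$F(\pi)\ge(1-\varepsilon)v^*.$$
The running time is $n^{O(g/\sqrt\varepsilon)}$ times a polynomial in the input length.

The set $U$ is needed only to evaluate $F$ on the list, which takes one linear maximization over $U$ per path. If $v$ is the best value found, then $v/(1-\varepsilon)$ is a termination date that can be guaranteed, and it is at most $v^*/(1-\varepsilon)$.

We use Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in the following form. There are constants $c_0,\delta\in(0,1)$ such that no deterministic algorithm, given a 3-CNF formula with $J$ clauses, distinguishes in time $O(2^{c_0J})$ between these two cases:

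- the formula is satisfiable;
- every assignment falsifies at least $\delta J$ clauses.

**Theorem 2:** Consider instances in which $d=0$, the set $U$ consists of the permutations within groups of one given vector, and all numbers have $O(\log n)$ bits.

(a) For $g=1$, computing $v^*$ is NP-hard, and there is no fully polynomial approximation scheme unless P = NP.

(b) Under Gap-ETH there are constants $\gamma,\varepsilon_0>0$ with the following property. For every fixed $g\ge1$ and $0<\varepsilon\le\varepsilon_0$, no deterministic algorithm computes a number in $[(1-\varepsilon)v^*,v^*]$ in time $O(n^{\gamma g/\sqrt\varepsilon})$.

## 3 A dynamic programming recursion with approximate counters

Minoux's recursion stores the number of late tasks exactly. We shall need many counters at once, so each must have few values. We use counters that advance at random, an idea going back to Morris (1978). Ashvinkumar (2026) optimizes a path against such counters, in the form of Poisson clocks, and derandomizes by conditional expectations. The next proposition is a version of that method in which each counter has its own precision.

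Let $r$ be a rational reward on the tasks, of arbitrary sign. For $q=1,\dots,Q$, suppose we are given:

- a nonnegative rational function $a_q$ on the tasks;
- a rational cap $b_q>0$ and an integer $\kappa_q\ge1$;
- a $\lambda_q$-Lipschitz, piecewise linear function $f_q$ on $[0,b_q]$, with rational data.

Define
$$\Psi(\pi)=r(\pi)+\sum_qf_q\big(\min\{a_q(\pi),b_q\}\big),\qquad E=\sum_q\frac{\lambda_qb_q}{\kappa_q}.$$

**Proposition 1:** A path $\pi$ with $\Psi(\pi)\ge\max_P\Psi-2E$ can be computed deterministically in time $\prod_q2(\kappa_q^2+1)$ times a polynomial in the input length.

**Proof:** Rescale each $a_q$, and the argument of $f_q$, so that $b_q=\kappa_q^2$. This preserves $\lambda_qb_q$, so now $E=\sum_q\lambda_q\kappa_q$.

Add a starting node $0$ whose only successor is $1$. We walk from $0$ to $n$ with counters $Z_q$, initially $0$. Counter $q$ is *active* while $Z_q<b_q$. On entering task $i$, each active counter independently draws $\xi\in\{\lfloor a_q(i)\rfloor,\lceil a_q(i)\rceil\}$ with mean $a_q(i)$, and becomes $\min\{Z_q+\xi,b_q\}$. The payoff of the walk is $r(\pi)+\sum_qf_q(Z_q)$.

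The next task may be chosen according to the current counters. The optimal expected remaining payoff then satisfies
$$V(n,Z)=\sum_qf_q(Z_q),\qquad V(i,Z)=\max_{j\text{ successor of }i}\big\{r(j)+\mathbb E\,V(j,Z')\big\}, \tag{1}$$
where $Z'$ is the counter vector after entering $j$.

Let $X_q$ be the sum of the errors $\xi-a_q(i)$ over the draws made so far by counter $q$. At the end of any walk,
$$|Z_q-\min\{a_q(\pi),b_q\}|\le|X_q|. \tag{2}$$
Indeed, if the counter is still active, then $Z_q=a_q(\pi)+X_q<b_q$. Otherwise $Z_q=b_q$ and $a_q(\pi)+X_q\ge b_q$.

At each draw, the conditional expected increase of $X_q^2$ is
$$\operatorname{Var}\xi\le\min\{a_q(i),1\}=\Pr(\xi\ge1).$$
This is at most the conditional expected increase of $Z_q$. Hence, however the tasks are chosen,
$$W_q=\frac{X_q^2+2\kappa_q^2-Z_q}{2\kappa_q}$$
is a supermartingale. It starts at $\kappa_q$, and $W_q\ge(X_q^2+\kappa_q^2)/(2\kappa_q)\ge|X_q|$. Following a fixed path that maximizes $\Psi$, and using (2), we obtain
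$$V(0,0)\ge\max_P\Psi-E.$$

Now consider the potential
$$(\text{reward collected so far})+V(i,Z)-\sum_q\lambda_qW_q.$$
It starts at $V(0,0)-E$. If we move to a successor attaining the maximum in (1), its expectation does not decrease. So at least one of the at most $2^Q$ outcomes of the draws does not decrease it, and we select such an outcome. On reaching $n$, the potential is at most $\Psi(\pi)$, by (2). Thus $\Psi(\pi)\ge\max_P\Psi-2E$.

There are $\prod_q(\kappa_q^2+1)$ counter vectors, and each expectation has at most $2^Q$ terms. A walk visits each task at most once, so all the rationals involved have polynomial length. ∎

## 4 Approximating a concave functional with few counters

A *profile* is a nonincreasing, right-continuous step function $M:[0,\infty)\to[0,\infty)$ with bounded support. In Section 5, $M(t)$ will be a normalized count of the tasks of a path whose scale exceeds a threshold proportional to $t$.

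Let $\Omega$ be the set of concave piecewise linear functions $\omega$ on $[0,\infty)$ such that:

- $\omega(0)=0$, and the right derivative $\omega'$ takes its values in $[0,1]$;
- $\omega$ is linear on $[0,\frac12]$ and constant on $[1,\infty)$.

Put
$$H_\omega(M)=\int_0^\infty\omega(M(t))\,dt,\qquad G(M)=\int_{1/2}^\infty M(t)\,dt.$$

Fix an integer $p\ge1$, and let $\eta=2^{-p}$ and $\theta=\eta^3$. We shall replace $H_\omega$ by a surrogate with error $O(\eta^2)$, chosen among only $2^{O(1/\eta)}$ candidates.

### 4.1 Trees of boxes

A *box* is a product $B=T\times Y\times S$, with $T=[\alpha,\beta)$, $Y=[y,y']$ and $S=[s,s']$. Its sides represent thresholds, values of the profile and slopes of $\omega$, respectively. Its volume is $|B|=|T||Y||S|$. We add the subscript $B$ to the sides when needed.

A *tree* is built from the root $[0,1)\times[0,1]\times[0,1]$ as follows. A box with $|B|\le\theta$ is a leaf. Any other box is *internal*. For an internal box, let $\kappa_B=\lceil|B|/\theta\rceil$ and $\mu=(\alpha+\beta)/2$, and choose:

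- a multiple $z_B$ of $|Y|/\kappa_B$ in $[0,|Y|]$;
- one of the $\kappa_B$ equal closed subintervals $[s_1,s_2]$ into which $S$ divides.

The two children of $B$ are
$$[\alpha,\mu)\times[y+z_B,y']\times[s,s_2]\qquad\text{and}\qquad[\mu,\beta)\times[y,y+z_B]\times[s_1,s'].$$

A child is contained in its parent and has at most half its volume. The depth is therefore at most $3p$, and all endpoints have $O(p^2)$ bits. The intervals $T$ of the leaves partition $[0,1)$.

The following estimate is of the type introduced for adaptive partitions by Birman and Solomjak (1967).

**Proposition 2:** Every tree has at most $19/\eta$ internal boxes, and $\prod_{B\text{ internal}}\kappa_B=2^{O(1/\eta)}$. There are $2^{O(1/\eta)}$ trees, and they can be listed in time $2^{O(1/\eta)}$.

**Proof:** We first show that
$$\sum_{B\text{ internal}}(|B|/\theta)^{1/4}\le19/\eta. \tag{3}$$

The lengths $|Y|$ of the boxes at depth $\ell$ sum to at most $1$. The lengths $|S|$ of the two children of $B$ sum to $(1+1/\kappa_B)|S_B|$. Thus the quantity $|S_B|/\prod_A(1+1/\kappa_A)$, where $A$ runs over the proper ancestors of $B$, splits additively between the two children.

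Read upwards, these ancestors have volumes exceeding $\theta,2\theta,4\theta,\dots$ Hence $\sum_A1/\kappa_A\le2$, and the product is at most $e^2<9$. So the lengths $|S|$ at depth $\ell$ sum to at most $9$.

Since $|T|=2^{-\ell}$ at depth $\ell$, the Cauchy–Schwarz inequality gives
$$\sum_{B\text{ at depth }\ell}(|B|/\theta)^{1/2}\le3\cdot2^{(3p-\ell)/2}=3\cdot2^p\,2^{-(\ell-p)/2}.$$
Internal boxes have $|B|/\theta>1$, so this also bounds the contribution of depth $\ell$ to (3). We use this bound for $\ell>p$.

For $\ell\le p$, we apply Cauchy–Schwarz once more to the at most $2^\ell$ boxes at depth $\ell$. Their contribution is at most $\sqrt3\cdot2^p\,2^{-(p-\ell)/4}$. The two geometric series sum to less than $(7.3+10.9)\,2^p$, which proves (3).

Every term of (3) exceeds $1$, and $\log(\kappa_B+1)=O((|B|/\theta)^{1/4})$. This gives the first two assertions.

Finally, encode a tree by its choices in preorder, using $O(\log(\kappa_B+1))$ bits at $B$. The decoder knows each box before reading its choices, so it knows $\kappa_B$ and whether the box is a leaf. By (3), the encoding has $O(1/\eta)$ bits. ∎

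### 4.2 The surrogate functional

A *pattern* consists of a tree and a multiple $c$ of $\theta$ in $[0,1]$. There are $2^{O(1/\eta)}$ patterns.

Fix a pattern. For $t\in[0,1)$, let $\sigma(t)$ be the lower end of $S_B$, where $B$ is the leaf with $t\in T_B$. Let $t_0$ be the least $t$ with $\sigma(t)>0$, or $t_0=1$ if there is none.

For a profile $M$, write $\bar M(t)=M(t)$ for $t<1$, and $\bar M(1)=0$. For an internal box $B$, with the notation of 4.1, let
$$m_B(M)=\min\{|Y_B|,\ M(\mu)-\bar M(\beta)\}.$$
Define the penalty
$$\operatorname{Pen}(M)=\sum_{B\text{ internal}}|T_B|\,|S_B|\,\big|m_B(M)-z_B\big|$$
and the surrogate
$$\Lambda(M)=\int_0^1\sigma M+c\int_1^\infty M-\operatorname{Pen}(M)-(M(t_0)-1)_+-\big(G(M)-\tfrac14\big)_+ . \tag{4}$$
Here $a_+=\max\{a,0\}$. The surrogate depends on the pattern only.

**Proposition 3:** Let $\omega\in\Omega$, and let $M^*$ be a profile with $G(M^*)\le\frac14$. There is a pattern such that, for every profile $M$,
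$$H_\omega(M)-H_\omega(M^*)\ge\Lambda(M)-\Lambda(M^*)-80\eta^2.$$

**Proof:** *Choice of the pattern.* Let $c$ be the largest multiple of $\theta$ not exceeding $\omega'(0)$. We build the tree downwards, maintaining
$$\omega'(Y_B)\subseteq S_B. \tag{5}$$
This holds at the root. At an internal box, let $z_B$ be the smallest permitted value that is at least $m_B(M^*)$, and choose $[s_1,s_2]$ containing $\omega'(y+z_B)$. Since $\omega'$ is nonincreasing, both children satisfy (5).

Let $\nu\le19/\eta$ be the number of internal boxes. Our choice of the $z_B$ gives
$$\operatorname{Pen}(M^*)\le\sum_{B\text{ internal}}|B|/\kappa_B\le\nu\theta. \tag{6}$$

*The profile truncated at 1.* Fix any profile $M$. For a box $B$ and $t\in T_B$, set
$$R_B(t)=y+\min\{|Y|,\ M(t)-\bar M(\beta)\}\in Y_B.$$
At the root this equals $\min\{M(t),1\}$.

Suppose that $B$ is internal, and let $B'$ be its child with $t\in T_{B'}$. Write $m=m_B(M)$ and $z=z_B$. If $t\ge\mu$, put $a=M(t)-\bar M(\beta)$. Then $a\le M(\mu)-\bar M(\beta)$, so
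$$R_B(t)=y+\min\{m,a\},\qquad R_{B'}(t)=y+\min\{z,a\}.$$
If $t<\mu$, put $a=M(t)-M(\mu)\ge0$. Then
$$R_B(t)=\min\{y',y+m+a\},\qquad R_{B'}(t)=\min\{y',y+z+a\}.$$
In both cases,
$$|R_{B'}(t)-R_B(t)|\le|z-m|,\qquad\text{and }R_{B'}(t)\ge R_B(t)\text{ if }z\ge m. \tag{7}$$

Let $\varphi_t(v)=\omega(v)-\sigma(t)v$. If $t\in T_B$, then $\sigma(t)\in S_B$, because the boxes are nested. By (5), $\varphi_t$ is then $|S_B|$-Lipschitz on $Y_B$.

For each $t$, follow $R_B(t)$ from the root down to the leaf containing $t$, and then move to the lower end $y(t)$ of that leaf's side $Y$. By (7), the step below an internal box $B$ changes $\varphi_t$ by at most $|S_B|\,|z_B-m_B(M)|$. The last move, inside the leaf, changes it by at most $|S||Y|$. There are $\nu+1$ leaves, each of volume at most $\theta$. Integrating over $t$ gives
$$\Big|\int_0^1\varphi_t(\min\{M(t),1\})\,dt-C\Big|\le\operatorname{Pen}(M)+(\nu+1)\theta, \tag{8}$$
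where $C=\int_0^1\varphi_t(y(t))\,dt$ does not depend on $M$.

*Values above 1.* Since $\omega$ is constant on $[1,\infty)$, for $t<1$ we have
$$\omega(M(t))=\varphi_t(\min\{M(t),1\})+\sigma(t)M(t)-\sigma(t)(M(t)-1)_+ . \tag{9}$$
As $\sigma$ vanishes before $t_0$ and lies in $[0,1]$,
$$0\le\int_0^1\sigma\,(M-1)_+\le(M(t_0)-1)_+ . \tag{10}$$

We claim that $M^*(t_0)\le1$. First, $M^*(1)\le2G(M^*)\le\frac12$, which settles the case $t_0=1$. Next, suppose that $t<1$ and $M^*(t)\ge1$. For the profile $M^*$, the value $R_B(t)$ equals $1$ at the root, and by (7) it never decreases down the tree. So the leaf containing $t$ has $1\in Y$. By (5) it has $0=\omega'(1)\in S$, whence $\sigma(t)=0$. Therefore $t\ne t_0$, and the claim follows.

*Thresholds above 1.* For every $M$,
$$\int_1^\infty\omega(M)\ge c\int_1^\infty M-\big(G(M)-\tfrac14\big)_+ . \tag{11}$$
Indeed, if $M(1)\le\frac12$, then $\omega(M(t))=\omega'(0)M(t)$ for all $t\ge1$. Otherwise $G(M)\ge\frac14+\int_1^\infty M$, and the right side of (11) is nonpositive. The profile $M^*$ falls in the first case, so
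$$\int_1^\infty\omega(M^*)\le c\int_1^\infty M^*+\theta/4. \tag{12}$$

*Conclusion.* From (8)–(11), every profile satisfies
$$H_\omega(M)\ge\Lambda(M)+C-(\nu+1)\theta.$$
For $M^*$ the last two terms of (4) vanish. Hence (8), (9) and (12) give
$$H_\omega(M^*)\le\Lambda(M^*)+C+2\operatorname{Pen}(M^*)+(\nu+\tfrac54)\theta.$$
Subtract, and use (6). The total error is at most $(4\nu+\frac94)\theta\le80\eta^2$. ∎

## 5 Application to robust PERT scheduling

### 5.1 The approximation scheme

**Proof of Theorem 1:** Let $p$ be the least positive integer such that $\eta=2^{-p}$ satisfies $1081\eta^2\le\varepsilon$. Then $1/\eta=O(1/\sqrt\varepsilon)$. Put $L=g(1+\lfloor\log_2n\rfloor)$, and let $v_0=\max_Pd(\pi)$ be the nominal duration of the project. We read $d(\pi)/v_0$ as $0$ when $v_0=0$.

*The algorithm.* We enumerate all combinations of the following data.

1. A set of retained groups. A *piece* is a pair $e=(I,k)$, where $I$ is a retained group and $k\le n$ is a power of two. There are at most $L$ pieces.
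2. Numbers $\tau_e>0$ such that $\tau_{I,1}$ is one of the $\Delta_i$, and $\tau_{I,2k}\in\{\tau_{I,k},\tau_{I,k}/2\}$.
3. Positive multiples $\rho_e$ of $1/L$ with $\sum_e\rho_e\le9$.
4. A multiple $\zeta$ of $\eta^2$ in $[0,1]$.
5. A pattern for each piece $e$, with surrogate $\Lambda_e$.

The numbers of choices are at most $2^g$, $n^g2^L$, $2^{9L}$, $\eta^{-2}+1$ and $2^{O(L/\eta)}$, respectively. Their product is $2^{O(L/\eta)}=n^{O(g/\sqrt\varepsilon)}$.

For a piece $e=(I,k)$ and a path $\pi$, define the profile
$$M_e^\pi(t)=\frac1{2k}\,\big|\{i\in\pi\cap I:\ \Delta_i>2\tau_et\}\big|.$$
For each combination, we apply Proposition 1 to
$$\Psi(\pi)=\zeta\,\frac{d(\pi)}{v_0}+\sum_e\rho_e\Lambda_e(M_e^\pi),$$
and put the resulting path on the list.

Let us check that $\Psi$ has the required form. For each $t$, the value $M_e^\pi(t)$ is additive in $\pi$, and hence so are the integrals in (4). The remaining terms of $\rho_e\Lambda_e$ give the following counters.

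- Each internal box $B$ gives the counter $M_e^\pi(\mu)-\bar M_e^\pi(\beta)$, to which every task contributes a nonnegative amount. Its cap is $|Y_B|$ and its Lipschitz constant is $\rho_e|T_B||S_B|$. We take $\kappa=\kappa_B$.
- The last two terms of (4) are rewritten using $-(a-b)_+=\min\{a,b\}-a$. This gives two counters, with caps $1$ and $\frac14$ and Lipschitz constant $\rho_e$. For these we take $\kappa=1/\theta$.

Each counter of piece $e$ contributes at most $\rho_e\theta$ to $E$. Therefore
$$E\le9\,(19/\eta+2)\,\theta\le180\eta^2. \tag{13}$$
By Proposition 2, $\prod_q2(\kappa_q^2+1)=2^{O(L/\eta)}$. This proves the bounds on the running time and on the size of the list.

*Decomposition of the objective.* Fix a symmetric set $U$. If $v^*=0$, every path is optimal, so assume $v^*>0$. Let $\pi^*$ and $u^*$ attain the two maxima in (RPS).

For a group $I$, let $w_1^I\ge w_2^I\ge\cdots$ be the entries of $u^*/v^*$ on $I$, followed by zeros. Let $\operatorname{Top}_j^I(\pi)$ be the sum of the $j$ largest $\Delta_i$ with $i\in\pi\cap I$, or of all of them if there are fewer than $j$. Retain the groups with $\operatorname{Top}_1^I(\pi^*)>0$. For a piece $e=(I,k)$, put
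$$h_e(\pi)=\sum_{j=k}^{2k-1}(w_j^I-w_{j+1}^I)\operatorname{Top}_j^I(\pi).$$

Given $\pi$, permute $u^*$ within each group so that its largest entries meet the largest scales on $\pi$, in order. The permuted vector belongs to $U$. Summing by parts and discarding the groups not retained, we get
$$\frac{F(\pi)}{v^*}\ge\frac{d(\pi)}{v^*}+\sum_eh_e(\pi). \tag{14}$$
For $\pi=\pi^*$, the right side is at least $1$ by the rearrangement inequality. So both sides then equal $1$.

*The right combination.* Put $A_{I,k}=\operatorname{Top}_k^I(\pi^*)/k$. Let $\tau_{I,k}$ be the smallest number of the form $2^{-l}A_{I,1}$, with $l$ a nonnegative integer, that is at least $A_{I,k}$. Then
$$A_{I,k}\le\tau_{I,k}<2A_{I,k}.$$
Since $A_{I,k}/2\le A_{I,2k}\le A_{I,k}$, these numbers are allowed in step 2.

Let $e=(I,k)$. Fewer than $k$ scales on $\pi^*\cap I$ exceed $\tau_e$, and so
$$G(M_e^{\pi^*})=\frac1{4k\tau_e}\sum_{i\in\pi^*\cap I}(\Delta_i-\tau_e)_+\le\frac{\operatorname{Top}_k^I(\pi^*)}{4k\tau_e}\le\frac14. \tag{15}$$

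Let $\rho_e$ be the smallest positive multiple of $1/L$ that is at least $4k\tau_e(w_k^I-w_{2k}^I)$. We have
$$4k\tau_e(w_k^I-w_{2k}^I)\le8(w_k^I-w_{2k}^I)\operatorname{Top}_k^I(\pi^*)\le8h_e(\pi^*).$$
As $\sum_eh_e(\pi^*)\le1$, it follows that $\sum_e\rho_e\le9$, as required in step 3.

By the choice of $\rho_e$, the function
$$\omega_e(y)=\frac{4k\tau_e}{\rho_e}\sum_{j=k}^{2k-1}(w_j^I-w_{j+1}^I)\min\Big\{y,\frac j{2k}\Big\}$$
belongs to $\Omega$. Moreover,
$$\operatorname{Top}_j^I(\pi)=4k\tau_e\int_0^\infty\min\Big\{M_e^\pi(t),\frac j{2k}\Big\}\,dt.$$
Thus $h_e(\pi)=\rho_eH_{\omega_e}(M_e^\pi)$ for every path. In view of (15), Proposition 3 applies to $\omega_e$ and $M_e^{\pi^*}$. We take the pattern that it provides.

Finally, let $\zeta$ be the largest multiple of $\eta^2$ not exceeding $v_0/v^*\le1$. Then every path satisfies
$$0\le\frac{d(\pi)}{v^*}-\zeta\,\frac{d(\pi)}{v_0}\le\eta^2.$$

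For this combination, (14) and Proposition 3 give, for every path $\pi$,
$$\frac{F(\pi)}{v^*}-1\ge\Psi(\pi)-\Psi(\pi^*)-\eta^2-9\cdot80\eta^2.$$
By (13), the path put on the list has $\Psi(\pi)\ge\Psi(\pi^*)-360\eta^2$. It therefore satisfies $F(\pi)/v^*\ge1-1081\eta^2\ge1-\varepsilon$. ∎

### 5.2 Optimality of the exponent

**Proof of Theorem 2:** Take a 3-CNF formula with $J\ge g$ nonempty clauses, in which every variable occurs. Let $\eta\in(0,1]$ be a rational parameter. Define $r_1=1$ and $r_{l+1}=\lceil(1+\eta)r_l\rceil$. By induction,
$$r_l\le\frac{(1+\eta)^l-1}{\eta}\le\frac{\exp(\eta l)}{\eta}.$$

Distribute the clauses evenly among the $g$ groups. Within each group, give the clauses distinct *sizes* from $r_1,\dots,r_{\lceil J/g\rceil}$. A *block* for a clause of size $r$ is a chain of $r^2$ tasks, all in the group of that clause and all with $\Delta_i=1/r$. Every task outside the blocks will have $\Delta_i=0$ and belong to the first group. All nominal durations are $0$.

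*The network.* Place one gadget per variable in series. Each gadget has two parallel branches, one for each literal of the variable. For each clause containing its literal, a branch offers in turn a choice between a block for that clause and a bypass.

We next limit the number of blocks on a path to $J$. Make copies $0,\dots,J$ of every node outside the blocks, indexed by the number of blocks used so far. Each block is copied so as to lead from index $l$ to index $l+1$, for every $l<J$. All other arcs preserve the index. Start from copy $0$ of the first node, join all copies of the last node to a terminal task, and delete the nodes lying on no path between the two.

The network has $O(J^2)$ blocks and $O(J^2)$ other nodes, and it contains a block for every clause. Hence
$$n=O\big(J^2\eta^{-2}\exp(2\eta J/g)\big), \tag{16}$$
and all numbers have $O(\log n)$ bits. Choose one block for each clause, and let $w$ equal $\Delta$ on these blocks and $0$ elsewhere. Let $U$ consist of the permutations of $w$ within groups.

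*The gap.* For a path $\pi$, let $x$ equal $\Delta$ on $\pi$ and $0$ elsewhere. Every block has squared Euclidean norm $1$. So $\|x\|^2\le J$, and $\|u\|^2=J$ for all $u\in U$. Therefore
$$u^Tx=\tfrac12\big(\|u\|^2+\|x\|^2-\|u-x\|^2\big)\le J-\tfrac12\|u-x\|^2. \tag{17}$$

If the formula is satisfiable, some path uses exactly one block for each clause. Then $x\in U$, and $v^*=J$.

Conversely, every path determines an assignment, and it uses no block for a clause that this assignment falsifies. Consider such a clause, of size $r$, and any $u\in U$. In the group of this clause, $u$ has $r^2$ coordinates equal to $1/r$. On each of them, $x$ equals $0$ or $1/r'$ for a different size $r'$. The two entries thus differ by at least
$$\frac1r\cdot\frac{\eta}{1+\eta}\ge\frac{\eta}{2r}.$$
These coordinates contribute at least $\eta^2/4$ to $\|u-x\|^2$, and different clauses give disjoint sets of coordinates. By (17), if every assignment falsifies at least $f$ clauses, then
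$$v^*\le J-f\eta^2/8. \tag{18}$$

*Part (a).* Take $g=1$ and $\eta=1/J$. By (16), the reduction is polynomial. An unsatisfiable formula gives $v^*\le J(1-1/(8J^3))$. So an exact algorithm decides satisfiability, and so does an approximation with $\varepsilon=1/(9J^3)$.

*Part (b).* Let $\varepsilon\le\delta/16$, and fix a rational $\eta$ between $3\sqrt{\varepsilon/\delta}$ and $4\sqrt{\varepsilon/\delta}$. Then $\delta\eta^2/8>\varepsilon$. By (18), a $(1-\varepsilon)$-approximation distinguishes the two cases of Gap-ETH.

For fixed $g$ and $\varepsilon$, (16) gives
$$n^{\gamma g/\sqrt\varepsilon}\le\exp(8\gamma J/\sqrt\delta)\,J^{O(1)}.$$
Building the instance takes time $\exp(O(\eta J))\,J^{O(1)}$, with an absolute constant inside the exponential. Both quantities are $O(2^{c_0J})$ when $\gamma$ and $\varepsilon_0$ are small enough in terms of $c_0$ and $\delta$ alone. This contradicts Gap-ETH. ∎

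**Remark 1:** In particular, Gap-ETH excludes a running time of the form $f(\varepsilon)\,n^{O(1)}$, for any function $f$, even when $g=1$.

### 5.3 First-stage decisions on the task data

In (RPS), the only first-stage variable is the termination date. Suppose now that a resource allocation $y$ is also fixed in the first stage. It is chosen in a nonempty rational polytope $K$, given by inequalities. Each $d_i(y)$ and $\Delta_i(y)$ is a rational affine function, nonnegative on $K$. Write $v^*(y)$ for the resulting value of (RPS).

**Proposition 4:** Let $U$ be a symmetric rational polytope whose vertices have a known polynomial bound on their encoding length. Suppose an oracle returns a vertex maximizing any given linear function. Then one can find $y\in K$ with
$$v^*(y)\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_Kv^*.$$
The running time and the number of oracle calls are $n^{O(g/\sqrt\varepsilon)}$ times a polynomial in the input length.

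**Proof:** The polytope $K_\lambda=\{y\in K:v^*(y)\le\lambda\}$ is defined by the inequalities of $K$, together with
$$\sum_{i\in\pi}\big(d_i(y)+\Delta_i(y)u_i\big)\le\lambda\qquad(\pi\in P,\ u\text{ a vertex of }U). \tag{19}$$
We use Theorem 6.4.1 of Grötschel, Lovász and Schrijver (1988). Given a separation oracle for a polyhedron, and a bound on the encoding length of its defining inequalities, one can find a point of the polyhedron or establish its emptiness in oracle-polynomial time.

Run this algorithm on $K_\lambda$. A query outside $K$ is separated by an inequality of $K$. For a query $y\in K$, Theorem 1 supplies a pair $(\pi,u)$ of value at least $(1-\varepsilon)v^*(y)$. If this pair violates (19), we return that inequality. Otherwise we stop, since $v^*(y)\le\lambda/(1-\varepsilon)$.

Until we stop, all answers are valid for $K_\lambda$. So the test either finds $y\in K$ with $v^*(y)\le\lambda/(1-\varepsilon)$, or correctly reports that $K_\lambda$ is empty.

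The optimum $\min_Kv^*$ is the value of an LP whose inequalities have polynomial length. It is therefore either $0$ or in $[2^{-b},2^b]$, for a known polynomially bounded $b$. We test $\lambda=0$, then an increasing geometric progression of ratio $1+\varepsilon$ covering this interval, and return the first point found. ∎

### 5.4 Differences with earlier approaches

Minoux's recursion extends to Case 3 by keeping one exact counter for each distinct value among the $w_j$. The exponent of the running time then grows with the number of these values. By Theorem 2(a), no exact method is polynomial for all $w$, unless P = NP.

Writing a symmetric objective in terms of sums of largest entries, as in (14), is standard. Chakrabarty and Swamy (2019) use it for norm minimization, together with an enumeration on geometric grids that has exponent $O(1/\varepsilon)$. Lists of solutions serving many norms at once are studied, under the name of portfolios, by Gupta, Moondra and Singh (2023). These works concern minimization, and they do not supply the path computation needed here.

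Ashvinkumar (2026) treats a fixed number of additive resources, giving each of them $\Theta(\varepsilon^{-2})$ counter values. One such counter for each point of a geometric grid of ratio $1+\varepsilon$ would produce $n^{\Theta(\varepsilon^{-1}\log(1/\varepsilon))}$ states, already for $g=1$. Two features of Section 4 reduce the exponent.

First, the linear part of (4) is carried exactly in the rewards. The error in a leaf is then the product of its three side lengths, and this is why $O(1/\sqrt\varepsilon)$ boxes per piece suffice.

Second, the precision of a counter is proportional to the volume of its box. By (3), the counters then need only a constant number of bits on average, which removes the logarithmic factor. A similar variation of precision between levels appears in the quantile sketch of Karnin, Lang and Liberty (2016).

## 6 Conclusions

Symmetry of the scaled uncertainty set within a fixed number $g$ of groups, together with linear maximization over that set, is enough for robust PERT scheduling to admit a polynomial time approximation scheme. Under Gap-ETH, the best possible exponent is $\Theta(g/\sqrt\varepsilon)$ for small $\varepsilon$.

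The constants in our scheme are large. For the $L_\infty$ and Hamming balls themselves, Minoux's algorithms remain both exact and faster. It would be of interest to know which other symmetric sets allow an exact polynomial algorithm, and which other two-stage LP models with right handside uncertainty can be approximated in the same way.
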